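# ALMOST-EVERYWHERE LIMIT LAWS AND FAST RATES FOR THE SAMPLE AVERAGE APPROXIMATION OF NONCONVEX PARETO FRONTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the globally Pareto optimal solutions of the sample average approximation (SAA) with sample size $N$, without assuming convexity, differentiability or uniqueness. The feasible set is compact, the expected objectives are continuous, and the sample averages are lower semicontinuous and obey a functional central limit theorem with a continuous limit. We derive the limit law of the SAA front at almost every reference point, and that of its hypervolume. The front fluctuates on the scale $N^{-1/2}$, but at almost every reference point the true optimality gap of the solutions is $o_P(N^{-1/2})$. If the objectives are sampled independently, the hypervolume lost by the SAA Pareto set is also $o_P(N^{-1/2})$, and the expected SAA hypervolume is a nonincreasing upper bound on the true one. Both statements can fail with a shared sample. For Lipschitz noise with a square-integrable constant, the expected loss, averaged over a small linear perturbation of the problem, is $O(1/N)$.

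## 1 INTRODUCTION

Simulation models are often used to weigh cost against service, or return against risk. An analyst who optimizes such a model reports a set of designs and an estimated tradeoff surface, and needs to know how far each can be trusted. We consider the problem

$$\min_{x\in X}F(x)=(f_1(x),\dots,f_q(x)),\qquad f_i(x)=E[f_i(x,\xi)], \tag{1}$$

where $X\subset\mathbb R^p$ is nonempty and compact and $q\ge2$. Its sample average approximation (SAA) is

$$\min_{x\in X}\hat F_N(x)=(\hat f_1(x),\dots,\hat f_q(x)),\qquad \hat f_i(x)=\frac1N\sum_{l=1}^Nf_i(x,\xi_{il}). \tag{2}$$

The vectors $(\xi_{1l},\dots,\xi_{ql})$, $l\ge1$, are i.i.d., and each component is distributed as $\xi$. We speak of a *shared stream* if the components are equal, and of *independent streams* if they are independent. Vector inequalities, strict or not, hold in every component. We write $\mathbf 1=(1,\dots,1)$, $e_i$ for the unit vectors, and $\|\cdot\|$ for the supremum norm of a vector or function.

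**Definition 1** The *Pareto set* $\mathscr P(\Phi)$ of $\Phi:X\to\mathbb R^q$ consists of the points $x$ such that $\Phi(x')\le\Phi(x)$ implies $\Phi(x')=\Phi(x)$. We put $\mathscr X^*=\mathscr P(F)$ and $\mathscr X_N=\mathscr P(\hat F_N)$, and call $F(\mathscr X^*)$ the *Pareto front*.

We describe fronts by the scalarization of Pascoletti and Serafini (1984). For a reference point $r\in\mathbb R^q$, let

$$v(r;\Phi)=\min_{x\in X}\max_i\,(\Phi_i(x)-r_i), \tag{3}$$

and let $S(r;\Phi)$ be the set of minimizers. We write $v(r),S(r)$ when $\Phi=F$, and $\hat v_N(r),S_N(r)$ when $\Phi=\hat F_N$. The point $y(r)=r+v(r)\mathbf 1$ runs over the boundary of $F(X)+\mathbb R^q_+$, which contains the whole Pareto front. Note that $S(r)=\{x:F(x)\le y(r)\}$.

Kim and Ryu (2011) established the consistency of first-order Pareto solutions of (2), and left the convergence of global solutions of general problems open. The sets $\mathscr X_N$ need not converge to $\mathscr X^*$. For instance, of two designs with equal means and independent normal errors, each is discarded with a fixed positive probability. We therefore judge $\mathscr X_N$ by the true objective values of its points, as Kim and Ryu did in their experiments.

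**Definition 2** The *gap* of $x$ is $\gamma(x)=\max_{x'}\min_i(f_i(x)-f_i(x'))=-v(F(x))\ge0$. The *SAA gap* and the *coverage error* at $r$ are

$$\gamma_N(r)=\max_{x\in S_N(r)}\gamma(x),\qquad c_N(r)=\inf_{x\in\mathscr X_N}\max_i\,(f_i(x)-y_i(r))\ge0 .$$

The gap measures how much a returned solution could be improved in all objectives at once. The coverage error measures how closely the returned set attains a given tradeoff.

**Definition 3** Fix $\rho\in\mathbb R^q$. The *hypervolume* $H(Y)$ of $Y\subset\mathbb R^q$ is the volume of $\bigcup_{y\in Y}\{z:y<z<\rho\}$ (Zitzler and Thiele 1999). The *hypervolume loss* is $R_N=H(F(X))-H(F(\mathscr X_N))$.

For one objective, the SAA optimal value has a limit law without convexity or smoothness (Shapiro 1991; see also Nguyen, Westerhout, and Guo 2026). It is also optimistically biased, and the bias is monotone in $N$ (Norkin, Pflug, and Ruszczyński 1998; Mak, Morton, and Wood 1999).

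For several objectives, consistency was studied by Fliege and Xu (2011) and Bonnel and Collonge (2014). Hunter and Pasupathy (2022) proved central limit theorems for strictly convex problems, and Li, Wang, and Chen (2026) bounded the stationarity residual of smooth ones. The minimax asymptotics of Meitz and Shapiro (2025) apply to (3) under convexity, a local saddle point condition, or differentiability with unique multipliers. For general problems, the bounds known to us transfer the uniform error $\|\hat F_N-F\|$ to the Pareto set or its hypervolume (Súkeník and Lampert 2022; Alizadeh et al. 2023). They give the order $N^{-1/2}$ and no limit law.

We obtain the following results.

1. Under continuity of $F$ and a functional central limit theorem (Assumption 1), we identify the limit law of $\hat v_N(r)$ for almost every $r$, and that of the hypervolume. The front may be nonconvex and may have infinitely many components. The same argument covers expectation-constrained problems at almost every feasible right-hand side.
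2. Under the same assumption, $\gamma_N(r)=o_P(N^{-1/2})$ for almost every $r$. With independent streams, also $R_N=o_P(N^{-1/2})$.
3. For Lipschitz noise with a square-integrable constant, the expected coverage error and hypervolume loss are $O(1/N)$ on average over a small linear perturbation of the problem. The coverage bound holds for every $N$ and $r$ and does not depend on $F$.
4. With independent streams, the SAA hypervolume is optimistic and monotone in expectation. For bounded outputs this gives a confidence bound whose margin does not depend on $X$.

Section 2 proves the asymptotic results and Section 3 the finite-sample results. Section 4 shows by examples why the restrictions are needed, and Section 5 concludes.

## 2 CONVERGENCE OF GLOBAL SAA SOLUTIONS

Throughout this section, $\rho>F(x)$ for all $x\in X$, and the following holds.

**Assumption 1**

(i) $F$ is continuous,

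(ii) each sample function $f_i(\cdot,z)$ is bounded and lower semicontinuous (lsc), and

(iii) $G_N=\sqrt N(\hat F_N-F)$ converges in distribution, in the supremum norm, to a centered Gaussian process $G=(G_1,\dots,G_q)$ with continuous paths.

This is satisfied by square-integrable sample functions with a square-integrable Lipschitz constant (van der Vaart 1998, Example 19.7). It is also satisfied by a Donsker class of indicators $1\{g(x,\xi)>0\}$, if $g$ is continuous in $x$ and $P(g(x,\xi)=0)=0$ for every $x$. Outer probabilities are used where needed, and $\Rightarrow$ denotes convergence in distribution.

We first record some elementary facts. Let $\Phi$ be bounded with lsc components. For each $x$ there is $x'\in\mathscr P(\Phi)$ with $\Phi(x')\le\Phi(x)$, obtained by minimizing $\sum_i\Phi_i$ over the compact set $\{\Phi\le\Phi(x)\}$. We call this the *domination property*. It implies that $S(r;\Phi)$ meets $\mathscr P(\Phi)$. The value $v(r;\Phi)$ is nonincreasing in $r$, is 1-Lipschitz in $r$ and in $\Phi$, and satisfies $v(r+t\mathbf 1;\Phi)=v(r;\Phi)-t$.

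Let $\mathscr L=\{r:r_q=0\}$ and $b(r)=\min_i(\rho_i-r_i)$. Integration along the lines $r+\mathbb R\mathbf 1$ gives, for bounded nonempty $Y$,

$$H(Y)=\int_{\mathscr L}\Big(b(r)-\inf_{y\in Y}\max_i(y_i-r_i)\Big)_+dr. \tag{4}$$

A radial version of this formula appears in Golovin and Zhang (2020). The set $W=\{r\in\mathscr L:v(r)<b(r)\}$ is bounded, and

$$0\le R_N\le\int_Wc_N(r)\,dr,\qquad \max\{c_N(r),\gamma_N(r)\}\le2\|\hat F_N-F\|. \tag{5}$$

The first bound follows from (4). The second follows from the domination property and from the fact that no point of $S_N(r)$ can be strictly improved in all sample objectives.

### 2.1 Regular Reference Points

Let $\mathscr B$ be the countable family consisting of $X$ and the closed balls of $X$ with positive rational radii and centers in a fixed countable dense subset. For $B\in\mathscr B$, let $v_B(r)=\min_{x\in B}\max_i(f_i(x)-r_i)$.

**Definition 4** A point $r$ is *regular* if every $v_B$, $B\in\mathscr B$, is differentiable at $r$. Its *multiplier* is $\lambda(r)=-\nabla v(r)$.

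Each $v_B$ is Lipschitz, so almost every $r$ is regular by Rademacher's theorem. Regularity is invariant under translation along $\mathbf 1$, so almost every point of $\mathscr L$ is regular too. The exceptional set depends on $F$ but not on the noise. The facts about Lipschitz functions used here and below are in Evans and Gariepy (1992, Chapter 3).

The properties of $v$ give $\lambda(r)\ge0$ and $\lambda(r)^T\mathbf 1=1$. Moreover,

$$\lambda_i(r)=0\quad\text{if } f_i(x)<y_i(r)\text{ for some }x\in S(r), \tag{6}$$

because then $v(r-te_i)\le v(r)$ for small $t>0$.

For regular $r$ and continuous $h:X\to\mathbb R^q$, let $M(r,h)$ be the set of minimizers of $\lambda(r)^Th$ over $S(r)$, and put

$$m(r,h)=\min_{x\in S(r)}\lambda(r)^Th(x),\qquad \kappa(r,h)=m(r,h)-\sum_i\lambda_i(r)\min_{x\in M(r,h)}h_i(x)\ge0 .$$

The next proposition is the main step. On a small ball a continuous perturbation is nearly constant, and a constant perturbation only moves the reference point. We combine this with the touching argument behind envelope theorems (Milgrom and Segal 2002), applied to all the local value functions $v_B$ at once.

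**Proposition 1** Let $r$ be regular, let $t_n\downarrow0$, and let $h_n$ be bounded lsc maps that converge uniformly to a continuous $h$. Put $\Phi_n=F+t_nh_n$, and abbreviate $y(r),\lambda(r),m(r,h),M(r,h),\kappa(r,h)$ by $y,\lambda,m,M,\kappa$. Then, for every $u\in\mathbb R^q$ and every choice of $x_n\in S(r+t_nu;\Phi_n)$,

(a) $v(r+t_nu;\Phi_n)=v(r)+t_n(m-\lambda^Tu)+o(t_n)$,

(b) all cluster points of $x_n$ lie in $M$, and $\gamma(x_n)=o(t_n)$,

(c) if $\lambda>0$, the distance from $F(x_n)$ to the Pareto front is $o(t_n)$, and

(d) $\inf_{x\in\mathscr P(\Phi_n)}\max_i(f_i(x)-y_i)\le t_n\kappa+o(t_n)$.

*Proof.* The numbers $\theta_n=(v(r+t_nu;\Phi_n)-v(r))/t_n$ are bounded. Fix $x_0\in M$ and $\varepsilon>0$. Choose $B\in\mathscr B$ containing $x_0$ on which $\|h-h(x_0)\|\le\varepsilon$. The function $v_B-v$ is nonnegative, vanishes at $r$, and is differentiable there. Hence $\nabla v_B(r)=-\lambda$. For large $n$ we have $\Phi_n\le F+t_n(h(x_0)+2\varepsilon\mathbf 1)$ on $B$, so

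$$v(r+t_nu;\Phi_n)\le v_B\big(r+t_n(u-h(x_0))\big)+2\varepsilon t_n=v(r)+t_n(m-\lambda^Tu+2\varepsilon)+o(t_n).$$

Thus $\limsup\theta_n\le m-\lambda^Tu$.

The optimality of $x_n$ gives

$$F(x_n)\le y+t_nz_n,\qquad z_n=u+\theta_n\mathbf 1-h_n(x_n). \tag{7}$$

Every subsequence has a further subsequence along which $x_n\to x^*$ and $\theta_n\to\theta$, and it suffices to argue along it. By (7), $F(x^*)\le y$, so $x^*\in S(r)$. Also $z_n\to z=u+\theta\mathbf 1-h(x^*)$. The function $v$ is nonincreasing, with $v(y)=0$ and $\nabla v(y)=-\lambda$. Therefore

$$0\le\frac{\gamma(x_n)}{t_n}\le-\frac{v(y+t_nz_n)}{t_n}\longrightarrow\lambda^Tz=(\theta-m+\lambda^Tu)+(m-\lambda^Th(x^*)).$$

The first bracket is nonpositive by the upper bound, and the second is nonpositive by the definition of $m$. So both vanish, and $\lambda^Tz=0$. This proves (a) and (b).

For (c), choose $x_n'\in\mathscr X^*$ with $F(x_n')\le F(x_n)$. Suppose that $f_i(x_n')\le f_i(x_n)-\varepsilon t_n$ infinitely often, for some $i$ and $\varepsilon>0$. Along those indices, (7) gives

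$$0\ge v\big(y+t_n(z_n-\varepsilon e_i)\big)/t_n\longrightarrow\varepsilon\lambda_i>0,$$

a contradiction.

For (d), take $u_i=\min_Mh_i$, so that $\theta=m-\lambda^Tu=\kappa$. Choose $x_n\in S(r+t_nu;\Phi_n)\cap\mathscr P(\Phi_n)$. Since $x^*\in M$, we have $u\le h(x^*)$. Hence every cluster point of $z_n$ satisfies $z\le\kappa\mathbf 1$, and (d) follows from (7). □

### 2.2 Limit Law of the Front

We use the extended continuous mapping theorem (van der Vaart and Wellner 1996, Theorem 1.11.1) in the following form. Let $\Lambda_N$ map bounded lsc functions into a metric space, and let $C_0$ be a set of continuous functions that contains $G$ with probability one (w.p.1). If $\Lambda_N(h_N)\to\Lambda(h)$ whenever $h_N\to h\in C_0$ uniformly, then $\Lambda_N(G_N)\Rightarrow\Lambda(G)$. We apply it with $t_N=N^{-1/2}$, so that $\hat F_N=F+t_NG_N$.

**Theorem 2** Suppose that Assumption 1 holds, and let $Z(r)=\min_{x\in S(r)}\lambda(r)^TG(x)$. Then

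(a) $\sqrt N(\hat v_N(r)-v(r))\Rightarrow Z(r)$, jointly at any finite set of regular points,

(b) $\sqrt N(\hat v_N-v)\Rightarrow Z$ in $L^2(W)$, and

(c) $\sqrt N\big(H(\hat F_N(X))-H(F(X))\big)\Rightarrow-\int_WZ(r)\,dr$.

If $S(r)$ is a singleton for almost every $r\in W$, the limits in (b) and (c) are centered Gaussian.

*Proof.* In the setting of Proposition 1, $(v(r;\Phi_n)-v(r))/t_n\to m(r,h)$ at every regular $r$. These quotients are bounded in absolute value by $\|h_n\|$, so they also converge in $L^2(W)$. The mapping theorem gives (a) and (b).

Next we show that $\{r:v(r)=b(r)\}$ is null. At a regular point of this set, $y_i(r)=\rho_i$ for some $i$, and $\lambda_i(r)=0$ by (6). The Lipschitz function $y_i$ then has gradient $e_i-\lambda(r)\ne0$. But its gradient vanishes almost everywhere on the level set $\{y_i=\rho_i\}$. So the set is null in $\mathbb R^q$. Being invariant along $\mathbf 1$, it also meets $\mathscr L$ in a null set.

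By (4),

$$\frac{H(\Phi_n(X))-H(F(X))}{t_n}=\int_{\mathscr L}\frac{(b(r)-v(r;\Phi_n))_+-(b(r)-v(r))_+}{t_n}\,dr .$$

The integrands are uniformly bounded and vanish outside a fixed bounded set. Almost everywhere, they tend to $-m(r,h)$ on $W$ and to zero off $W$. Dominated convergence and the mapping theorem give (c). In the singleton case $h\mapsto m(\cdot,h)$ is a bounded linear map, which proves the last claim. □

The same expansion applies to the $\varepsilon$-constraint method, and hence to stochastic programs with estimated constraints. Let

$$\vartheta(\beta)=\min\{f_1(x):x\in X,\ f_i(x)\le\beta_i,\ i=2,\dots,q\}.$$

Let $X_\beta$ be the solution set and $\hat\vartheta_N(\beta)$ the SAA value, which is $+\infty$ if the SAA is infeasible.

**Corollary 3** Under Assumption 1, for almost every $\beta$ with $\vartheta(\beta)<\infty$, the derivatives $\mu_i=-\partial\vartheta/\partial\beta_i$ exist and

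$$\sqrt N(\hat\vartheta_N(\beta)-\vartheta(\beta))\Rightarrow\min_{x\in X_\beta}\Big\{G_1(x)+\sum_{i\ge2}\mu_iG_i(x)\Big\}.$$

*Proof.* The point $y=(\vartheta(\beta),\beta)$ has $v(y)=0$ and $S(y)=X_\beta$, and it equals $y(r)$ for $r=y-y_q\mathbf 1\in\mathscr L$. The map $r\mapsto(y_2(r),\dots,y_q(r))$ from $\mathscr L$ to $\mathbb R^{q-1}$ is Lipschitz, so it sends the nonregular points to a null set. Where $\lambda_1(r)=0$, the range of its derivative is orthogonal to $(\lambda_2,\dots,\lambda_q)\ne0$. By the area formula, these points also have a null image. Thus, for almost every feasible $\beta$, the point $y$ is regular and $\lambda_1(y)>0$.

The constrained value for $\Phi_n$ is at most $y_1+t_ns$ if and only if $v(y+t_nse_1;\Phi_n)\le0$. By Proposition 1(a), the latter quantity is $t_n(m-\lambda_1s)+o(t_n)$. So the constrained value is $y_1+t_nm/\lambda_1+o(t_n)$. Taking $h_n=\pm e_i$ shows that $\mu_i=\lambda_i/\lambda_1$. The mapping theorem completes the proof. □

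For example, take a deterministic cost and one chance constraint with violation probability at most $\beta$, satisfying Assumption 1. At almost every $\beta$ where the solution is unique, (6) shows that the limit is normal with variance $\vartheta'(\beta)^2\beta(1-\beta)$.

### 2.3 True Performance of the SAA Pareto Set

We say that the noise is *noncancelling* at a regular point $r$ if, for all $x,x'\in S(r)$,

$$\operatorname{Var}\big(\lambda(r)^T(G(x)-G(x'))\big)=0\quad\text{implies}\quad\lambda_i(r)\operatorname{Var}(G_i(x)-G_i(x'))=0\ \text{ for all }i. \tag{8}$$

With independent streams the $G_i$ are independent, so (8) holds at every regular point of every problem. With any sampling scheme, it holds when $S(r)$ is a singleton.

**Theorem 4** Suppose that Assumption 1 holds. Then

(a) $\gamma_N(r)=o_P(N^{-1/2})$ at every regular $r$, and $\int_W\gamma_N(r)\,dr=o_P(N^{-1/2})$,

(b) at every regular $r$ with $\lambda(r)>0$, the largest distance from a point of $F(S_N(r))$ to the Pareto front is $o_P(N^{-1/2})$,

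(c) $c_N(r)=o_P(N^{-1/2})$ at every regular $r$ that satisfies (8), and

(d) if (8) holds for almost every $r\in W$, and in particular if the streams are independent, then $R_N=o_P(N^{-1/2})$.

*Proof.* Parts (a) and (b) follow from Proposition 1(b) and (c) with $u=0$, and the mapping theorem. For the integral we use dominated convergence with the deterministic bound in (5). The integrand is upper semicontinuous in $r$, and so is measurable.

Fix a regular $r$ satisfying (8). We claim that $\kappa(r,G)=0$ w.p.1. The standard deviation $\varrho(x,x')$ of $\lambda^T(G(x)-G(x'))$ is a continuous pseudometric on $S(r)$. The pairs with $\varrho=0$ have a countable dense subset. By (8) and path continuity, w.p.1 we have $\lambda_iG_i(x)=\lambda_iG_i(x')$ for all $i$ and all such pairs simultaneously.

Identifying these pairs gives a compact metric space on which $\lambda^TG$ is a Gaussian process with continuous paths. Its increments between distinct points have positive variance. Such a process has a unique minimizer w.p.1 (Kim and Pollard 1990, Lemma 2.6). Hence $\varrho=0$ on $M(r,G)\times M(r,G)$, and each $\lambda_iG_i$ is constant on $M(r,G)$. This proves the claim. Proposition 1(d) and the mapping theorem with $C_0=\{h:\kappa(r,h)=0\}$ give (c).

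For (d), we first note that $\kappa$ is jointly measurable in $(r,h)$, because

$$m(r,h)=\lim_{k\to\infty}k\,[v(r;F+h/k)-v(r)],$$

$$\lambda_i(r)\min_{M(r,h)}h_i=\lim_{k\to\infty}k\,[m(r,h+h_ie_i/k)-m(r,h)].$$

By Fubini's theorem, $G$ lies w.p.1 in $C_0=\{h:\kappa(r,h)=0\text{ for almost every }r\in W\}$. If $h_n\to h\in C_0$, the coverage error of $\mathscr P(\Phi_n)$ divided by $t_n$ tends to zero almost everywhere on $W$, by Proposition 1(d). It is at most $2\|h_n\|$, so its integral tends to zero. The first bound in (5) and the mapping theorem give (d). □

The identity $\lambda^Tz=0$ in the proof of Proposition 1 explains the improved order. To first order, sampling error moves the true value of a solution along the front rather than away from it. The distances in part (b) are the ones that enter the generational distance used by Kim and Ryu (2011).

## 3 FINITE-SAMPLE BOUNDS

Assumption 1 is not used in this section, and $\rho$ is arbitrary.

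### 3.1 The Rate $1/N$ After a Linear Perturbation

Theorem 4 gives no explicit rate. We obtain one by averaging over nearby problems. The stabilizing effect of a random linear term on a nonconvex minimization is known from online learning (Suggala and Netrapalli 2020), and the following lemma is a version of that idea.

**Lemma 5** Let $X\subset[0,D]^p$, let $\varphi:X\to\mathbb R$ be bounded and lsc, and let $a$ be uniform on $[0,\delta]^p$. Then $\varphi(x)+a^Tx$ has a unique minimizer $x_a$ w.p.1. Let $V(a)$ be its minimum, and put

$$\varepsilon_a(x)=\varphi(x)+a^Tx-V(a),\qquad\Delta_a(s)=\sup_{x\in X}\{s\|x-x_a\|-\varepsilon_a(x)\}.$$

Then $E[\Delta_a(s)]\le pDs^2/\delta$ for every $s\ge0$.

*Proof.* The function $V$ is concave on $\mathbb R^p$, and every minimizer is a supergradient. So the minimizer is unique wherever $V$ is differentiable, which is almost everywhere.

The number $\Delta_a(s)$ is the largest of the $2p$ nonnegative numbers

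$$\sup_x\{\pm s(x-x_a)_j-\varepsilon_a(x)\}=V(a)-V(a\mp se_j)\mp s(x_a)_j .$$

It is therefore at most their sum, $\sum_j[2V(a)-V(a+se_j)-V(a-se_j)]$. As a function of $a_j$, $V$ is concave with slopes in $[0,D]$, so $-V''$ is a measure of mass at most $D$. The $j$th term is the convolution of this measure with $(s-|\cdot|)_+$. Its integral over $a_j\in\mathbb R$ is thus at most $Ds^2$. The density of $a_j$ is at most $1/\delta$, and the bound follows. □

Taking $\varphi=\max_i(f_i-r_i)$ and applying Fubini's theorem, we see that the singleton condition of Theorem 2 holds for almost every perturbed problem $F(x)+(a^Tx)\mathbf 1$.

**Theorem 6** Suppose that

(i) $X\subset[0,D]^p$ and $F$ is continuous,

(ii) the noise $\eta_i(x,z)=f_i(x,z)-f_i(x)$ satisfies $|\eta_i(x,z)-\eta_i(x',z)|\le K(z)\|x-x'\|$ for all $i$, with $\sigma^2=E[\max_iK(\xi_{i1})^2]<\infty$, and

(iii) $a$ is uniform on $[0,\delta]^p$ and independent of the sample.

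Define $c_N,\gamma_N,R_N$ after adding $a^Tx$ to every objective in both (1) and (2). Let $W$ refer to the unperturbed problem. Then there is an absolute constant $C$ such that, for all $N\ge2$, all $r$, and any dependence between the streams,

(a) $E[c_N(r)]\le C\,p(p+\log q)\,\dfrac{D\sigma^2}{\delta N}$,

(b) $E[R_N]$ is at most $\operatorname{vol}(W)$ times the bound in (a), and

(c) $E[\gamma_N(r)]\le C\,p(p\log N+\log q)\,\dfrac{D\sigma^2}{\delta N}+\dfrac{D\sigma}N$.

*Proof.* The error $h=\hat F_N-F$ does not depend on $a$. Put $K_l=\max_iK(\xi_{il})$ and $\tau^2=N^{-2}\sum_lK_l^2$, so that $E[\tau^2]=\sigma^2/N$. Let $h_i^\circ(x)=N^{-1}\sum_l\epsilon_l\eta_i(x,\xi_{il})$, where the $\epsilon_l$ are independent random signs.

We use the symmetrization inequality $E[\psi(|h|)]\le E[\psi(2|h^\circ|)]$, valid for a continuous seminorm $|\cdot|$ and a convex nondecreasing $\psi$ (van der Vaart and Wellner 1996, Lemma 2.3.1). Given the sample, each $h_i^\circ$ has sub-Gaussian increments in the metric $\tau\|x-x'\|$. For fixed $x_0\in X$ and $d>0$, Dudley's tail bound (Vershynin 2018, Theorem 8.1.6) and a union bound over $i$ give an absolute constant $C_1$ with

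$$P\Big(\sup_{\|x-x_0\|\le d}\|h^\circ(x)-h^\circ(x_0)\|>C_1\tau d(\sqrt p+u)\ \Big|\ \text{sample}\Big)\le2q\exp(-u^2),\qquad u\ge0. \tag{9}$$

To prove (a), apply Lemma 5 with $\varphi=\max_i(f_i-r_i)$. Then $c_N(r)=\inf_{\mathscr X_N}\varepsilon_a$. By the domination property, some $x\in\mathscr X_N$ is at least as good as $x_a$ in every perturbed sample objective. For this point $\varepsilon_a(x)\le\|h(x)-h(x_a)\|$, and hence

$$c_N(r)\le\varepsilon_a(x)\le2\|h(x)-h(x_a)\|-\varepsilon_a(x). \tag{10}$$

For $k\ge0$, let $d_k=2^{-k}D$ and

$$g_k=\frac1{d_k}\inf_{d_k/2<\|x-x_a\|\le d_k}\varepsilon_a(x),\qquad T_k=\frac1{d_k}\sup_{\|x-x_a\|\le d_k}\|h(x)-h(x_a)\|,$$

with $\inf\emptyset=\infty$. By (10), $c_N(r)\le\sum_kd_k(2T_k-g_k)_+$.

Condition on $a$, which fixes $x_a$ and all $g_k$. Symmetrization bounds the expectation of $(2T_k-g_k)_+$ by that of $(4T_k^\circ-g_k)_+$, where $T_k^\circ$ is defined from $h^\circ$. Let

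$$U=4C_1\big(\sqrt p+\sqrt{\log(2q)+\mathcal E}\big),$$

where $\mathcal E$ is a standard exponential variable independent of everything else. By (9), given $a$ and the sample, each $4T_k^\circ$ is stochastically smaller than $\tau U$. Taking expectations term by term,

$$E[c_N(r)]\le E\Big[\sum_kd_k(\tau U-g_k)_+\Big].$$

For $s\ge0$, we claim that $\sum_kd_k(s-g_k)_+\le2\Delta_a(4s)$. This is clear if no $g_k$ is below $s$. Otherwise let $k$ be the first index with $g_k<s$, so that the sum is at most $2sd_k$. There is a point $x$ with $\|x-x_a\|>d_k/2$ and $\varepsilon_a(x)<sd_k$. Hence $\Delta_a(4s)\ge sd_k$, which proves the claim. Since $a$, $\tau$ and $U$ are independent, Lemma 5 gives

$$E[c_N(r)]\le32\,pD\,E[\tau^2]\,E[U^2]/\delta .$$

As $E[U^2]$ is at most a constant times $p+\log q$, this proves (a).

Because $a^Tx\ge0$, the perturbation can only shrink $W$. So (b) follows from (a) and the first bound in (5), whose proof does not restrict $\rho$.

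To prove (c), condition on the sample and apply Lemma 5 with $\varphi=\max_i(\hat f_i-r_i)$. Now $S_N(r)=\{x_a\}$ w.p.1. Some $x$ improves on $x_a$ by at least $\gamma_N(r)$ in every perturbed true objective, and so $\varepsilon_a(x)\le\|h(x)-h(x_a)\|-\gamma_N(r)$. With

$$T=\sup_{x,x'}\frac{\|h(x)-h(x')\|}{\|x-x'\|+D/N},$$

we obtain $\gamma_N(r)\le\Delta_a(T)+TD/N$. Also $T\le N^{-1}\sum_lK_l$, so

$$E[\gamma_N(r)]\le pD\,E[T^2]/\delta+D\sigma/N.$$

It remains to bound $E[T^2]$. Take a $D/N^2$-net of $X$ with at most $N^{2p}$ points. Let $T_{\rm net}$ be the largest ratio $\|h^\circ(x)-h^\circ(x')\|/\|x-x'\|$ over distinct net points. Given the sample, it is a maximum of at most $qN^{4p}$ sub-Gaussian variables of scale $\tau$. Its conditional second moment is therefore at most a constant times $\tau^2(p\log N+\log q)$. Since $h^\circ$ is $\sqrt N\tau$-Lipschitz, moving $x$ and $x'$ to the net shows that the symmetrized version of $T$ is at most $T_{\rm net}+2\tau$. Symmetrization completes the proof. □

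The order $1/(\delta N)$ in (a) cannot be improved. Take $X=\{0,1\}$, $f_i(x,\xi)=x\xi$ for all $i$, and a shared standard normal stream with sample mean $\bar\xi$. Then $c_N(r)=a\,1\{a+\bar\xi<0\}$, whose expectation is asymptotic to $1/(4\delta N)$.

### 3.2 An Optimistic Bound for the Whole Front

Along with $H$, we consider the optimal value of the product formulation of Audet, Savard, and Zghal (2008),

$$\Pi(Y)=\sup_{y\in Y}\prod_i(\rho_i-y_i)_+^2.$$

Kim and Ryu (2011) average this product over the sample, which in general estimates a different function. Here the sample averages are substituted into the product. Trappler (2026) uses the expected hypervolume of a single realized front to bound the expected hypervolume of finite sets of designs. The following theorem bounds the hypervolume of the front of the means.

**Theorem 7** Let $I$ be $H$ or $\Pi$. Suppose that

(i) the streams are independent, and

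(ii) each $f_i(x,\xi)$ is integrable, and $I(\hat F_N(X))$ is measurable for every $N$.

Then, for any set $X$ and every $N$,

$$I(F(X))\le E[I(\hat F_{N+1}(X))]\le E[I(\hat F_N(X))]. \tag{11}$$

Suppose in addition that $I=H$, that all sample values lie in $[0,1]$, and that $\rho=\mathbf 1$. Let $\bar H$ be the mean of $H(\hat F_N(X))$ over $J$ independent replications of (2). Then, with probability at least $1-\alpha$,

$$H(F(X))\le\bar H+\sqrt{\frac{q\log(1/\alpha)}{2JN}}. \tag{12}$$

*Proof.* Write $\Phi_{-i}$ for $\Phi$ without its $i$th component. By Tonelli's theorem,

$$H(\Phi(X))=\int_{z<\rho_{-i}}\ \sup_{x:\ \Phi_{-i}(x)<z}(\rho_i-\Phi_i(x))_+\,dz, \tag{13}$$

where an empty supremum is zero. Thus $H(\Phi(X))$ is convex in the function $\Phi_i$ when the other components are fixed. The same is immediate for $\Pi$.

For a finite set $A\subset X$, apply Jensen's inequality to one stream at a time, conditioning on the others. By independence, this gives $I(F(A))\le E[I(\hat F_N(A))]\le E[I(\hat F_N(X))]$. The supremum of $I(F(A))$ over finite $A$ is $I(F(X))$. For $H$ this holds because a union of open boxes equals a countable subunion. The first inequality in (11) follows.

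For the second, we apply the leave-one-out argument of Mak, Morton, and Wood (1999) to each stream separately. The $i$th component of $\hat F_{N+1}$ is the mean of the $N+1$ averages $\hat f_i^{(j)}$ that omit observation $j$. Convexity in each component gives

$$I(\hat F_{N+1}(X))\le(N+1)^{-q}\sum_{j_1,\dots,j_q}I\big((\hat f_1^{(j_1)},\dots,\hat f_q^{(j_q)})(X)\big).$$

By independence of the streams, every term is distributed as $I(\hat F_N(X))$. Taking expectations proves (11).

Finally, $\bar H$ is a function of $qJN$ independent observations. By (13), changing one of them changes $\bar H$ by at most $1/(JN)$. The bounded differences inequality (McDiarmid 1989) gives $P(\bar H\le E[\bar H]-s)\le\exp(-2JNs^2/q)$. Together with (11), this proves (12). □

The bound (12) limits the hypervolume that any set of designs can attain. It is valid for every $N$, so it can be computed from many small SAA problems.

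## 4 EXAMPLES

All examples have two objectives and $\rho>F(x)$ for every $x$. In the first three, $\xi$ is standard normal, $s$ is its sample mean, and $\zeta=\sqrt Ns$ is standard normal. Assumption 1 holds because $G_N$ is $\zeta$ times a fixed continuous function.

**Example 1** *A limit law can fail to exist at an exceptional point, even with infinitely differentiable data.* Let $\theta(t)=\frac12t\sin(\log t)$ with $\theta(0)=0$. On $X=[0,1]$, put $t=\exp(-1/x)$, with $t=0$ at $x=0$, and

$$F(x,\xi)=(\theta(t)+t-2\xi,\ \theta(t)-t).$$

Then $\hat v_N(0)=\min_t\{\theta(t)+|t-s|\}-s$. Since $|\theta'|<1$, this equals $\theta(s)-s$ for $0\le s\le\exp(-1)$, and $2|s|$ for $s<0$. In particular $v(0)=0$. For a constant $c$,

$$E[\sqrt N\hat v_N(0)]=c+\tfrac12\operatorname{Im}\big(N^{-\mathrm i/2}E[\zeta_+^{1+\mathrm i}]\big)+o(1),\qquad E[\zeta_+^{1+\mathrm i}]=\frac{2^{\mathrm i/2}\,\Gamma(1+\mathrm i/2)}{\sqrt{2\pi}}\ne0.$$

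These means do not converge. The variables $\sqrt N\hat v_N(0)$ are bounded in absolute value by $2|\zeta|$, and so are uniformly integrable. Hence they have no limit law.

**Example 2** *The gap need not be $o_P(N^{-1/2})$ uniformly over $\mathscr X_N$.* Let $X=[-1,1]\times\{1,2\}$ and $F((t,j),\xi)=(t,-jt+(j-1)\xi)$. If $0<t<s<1$, then $(t,1)\in\mathscr X_N$. Comparison with $(2t/3,2)$ shows that its gap is at least $t/3$. So $\sup_{\mathscr X_N}\gamma\ge s/3$ whenever $0<s<1$.

**Example 3** *With a shared stream, $R_N$ need not be $o_P(N^{-1/2})$.* Put $\omega_k=(k!)^2$ and

$$\psi(t)=-2+\tfrac12\sum_{k\ge1}\omega_k^{-3/2}\cos(\omega_kt).$$

Then $\psi$ is continuously differentiable and $-3<\psi<-1$. Let $\Psi'=\psi$. On the rectangle $X=[0,1]\times[-1,1]$, define the continuously differentiable sample functions

$$F((t,w),\xi)=(t,\Psi(t))+(1-w^2)\mathbf 1+w\xi\,(1,\psi(t)).$$

The Pareto front is the graph of $\Psi$. If $|s|<1/3$, each point $(t,w)$ with $|w|<1$ is dominated in the sample problem by $(t,1)$ or $(t,-1)$. So $F(\mathscr X_N)$ lies on that graph.

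The points $(u-s,1)$ and $(u+s,-1)$ have the same first sample objective. With $\chi(z)=z\cos z-\sin z$, the difference of their second sample objectives is

$$Q(u)=s\psi(u-s)+s\psi(u+s)-\int_{u-s}^{u+s}\psi=\sum_j\omega_j^{-5/2}\chi(\omega_js)\cos(\omega_ju).$$

If $t\pm2s\in[0,1]$ and $Q(t+s)>0>Q(t-s)$, both $(t,1)$ and $(t,-1)$ are dominated. Then $(t,\Psi(t))\notin F(\mathscr X_N)$.

Take $N=\omega_k^2$, so that $s=\zeta/\omega_k$. Using $|\chi(z)|\le|z|^3/3$ for the terms $j<k$, and $|\chi(z)|\le2|z|$ for $j>k$, we get

$$\omega_k^{5/2}Q(u)=\chi(\zeta)\cos(\omega_ku)+O(1/k),$$

uniformly in $u$ and in bounded $\zeta$. At $\zeta=\pi/2$ and $\omega_kt\in\pi/2+2\pi\mathbb Z$, the leading term equals $1$ for $u=t+s$ and $-1$ for $u=t-s$.

By continuity there is $\varepsilon>0$ with the following property. For large $k$, on the event $|\zeta-\pi/2|<\varepsilon$, the set $F(\mathscr X_N)$ misses the graph over at least $\omega_k/20$ disjoint intervals of length $\varepsilon/\omega_k$ in $[1/4,3/4]$. Since $\Psi'<-1$, a missed interval of length $\ell$ costs at least $\ell^2/2$ in hypervolume. Hence $R_N\ge\varepsilon^2N^{-1/2}/40$ with a fixed positive probability along this subsequence. With independent streams, the same problem has $R_N=o_P(N^{-1/2})$ by Theorem 4.

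**Example 4** *With a shared stream, no strictly monotone indicator is always optimistic.* Fix $N$. Take $N+1$ deterministic designs with values $(j/N,1-j/N)$, $0\le j\le N$. Add one design with sample value $(\xi,1-\xi)$, where $\xi$ is Bernoulli with mean $1/(2N)$. Its sample average always coincides with one of the deterministic values. So $\hat F_N(X)$ is always $F(X)$ with one nondominated point removed. Every indicator that strictly decreases under such a removal, including $H$, is underestimated with probability one.

## 5 CONCLUSION

Under Assumption 1, the global SAA front of a nonconvex, nonsmooth problem has a first-order expansion with a single multiplier at almost every reference point. At those points the true gap of the solutions is of smaller order than $N^{-1/2}$. Independent streams extend this to the hypervolume loss of the whole Pareto set, and they make the SAA hypervolume an optimistic bound. For Lipschitz noise, the loss is $O(1/N)$ on average over nearby problems.

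The results concern exact global solutions of (2) and do not address the cost of computing them. They also give no test of whether a prescribed reference point is regular. It remains open whether the factor $\log N$ in Theorem 6(c) is necessary.
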